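# SHARP LIMITS OF CHOLESKY AND WHITENING-BASED ASSET SELECTION FOR SPARSE TANGENT PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cholesky-based asset selection transforms the tangency portfolio and keeps its $k$ largest coordinates out of $N$. The transformation mixes assets and depends on their order, so a better order or a different covariance factor might improve the selection. We determine how much these choices can achieve in the worst case, for nonnegative return signals and correlation matrices with condition number at most $\kappa$. The best of the $N!$ orderings, chosen with knowledge of the signal, always attains a fraction $1/\kappa$ of the optimal sparse Sharpe ratio. This constant cannot be improved for any $k$. By comparison, ranking assets without using correlations guarantees $1/\sqrt\kappa$. For every $\kappa>1$ and every $k$, we also construct a large market in which each covariance factor selects only zero-return assets for some nonzero signal. If the factor is randomized independently of the signal, the best guarantee on the expected squared fraction has order $1/\log(eN/k)$ for each fixed $\kappa>1$.

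## 1 INTRODUCTION

A sparse tangent portfolio maximizes the Sharpe ratio using at most $k$ of $N$ assets. Standardize each asset by its volatility, and let $C\succ0$ be the correlation matrix and $a$ the expected-return signal. For an asset set $F\subseteq[N]$, called a *face*, define

$$
S_F=\max_{0\ne w\ge0,\ \operatorname{supp}(w)\subseteq F}\frac{a^\top w}{\sqrt{w^\top Cw}},\qquad S_k^*=\max_{|F|=k}S_F. \tag{1}
$$

OSCAR (Bae et al., 2025) avoids searching over faces. It computes a Cholesky factorization $A^\top A=C$, keeps the $k$ largest coordinates of $|AC^{-1}a|$, and re-optimizes on those assets. DF-STPO (Jeon et al., 2026) builds a decision-focused learning method on this score. Bae et al. observe that the rule is exact for diagonal covariances and report good empirical performance when off-diagonal entries are small.

The RA-STPO paper (Anonymous, 2026) questions this construction. Its Proposition 2.1 shows that only scaled permutation matrices preserve asset supports. Its Appendix E.1 shows that the order matters in practice: OSCAR's S&P 500 backtest has Sharpe ratio 2.444 in alphabetical order, and between 0.908 and 1.927 in 16 random orders. Neither observation bounds the loss in (1). A transformation may mix assets and still rank them well, and some ordering might always be nearly optimal.

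Related questions arise in regression. Zuber & Strimmer (2011) rank variables with the symmetric factor, and Kessy et al. (2018) compare the common whitening transformations. Nouraie & Muller (2026) characterize Cholesky whitening by the property that noise variables stay inactive when the true variables come first. Oswald & Zhou (2017) use reordering to control the norm of a triangular truncation. We know of no earlier sharp approximation guarantee for top-$k$ selection over orderings or factors.

Our results, for nonnegative signals and condition number at most $\kappa$, are the following.

- We show that the worst-case approximation ratio of the best Cholesky ordering is exactly $1/\kappa$. The main step is an ordering theorem for arbitrary positive-definite matrices.
- We strengthen the support obstruction of Anonymous (2026) to a total loss of Sharpe ratio. For any $\kappa>1$, one sufficiently large market defeats every factor fixed before the signal.
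- We determine the best guarantee of signal-independent randomized factors, up to constants depending on $\kappa$. Uniformly random orderings fall far short of it.

## 2 Transformed-Coordinate Selection for Sparse Portfolios

### 2.1 The selection rule

Let $\mathcal C_\kappa$ be the set of positive-definite correlation matrices with $\lambda_{\max}/\lambda_{\min}\le\kappa$. A *signal* is a nonzero vector $a\ge0$, such as a clipped forecast. A *factor* of $C$ is any square matrix with $A^\top A=C$. Its scores, selected face, and approximation ratio are

$$
z=AC^{-1}a=A^{-\top}a,\qquad F=\operatorname{TopK}_k(|z|),\qquad R(A,a)=\frac{S_F}{S_k^*}. \tag{2}
$$

All results hold for any resolution of ties. Rescaling assets changes neither $z$ nor $S_F$, so standardization loses no generality. The sign restriction is needed for a long-only guarantee, since otherwise (2) can select only negative-return assets even when $C=I$.

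For an ordering $\pi$, let $A_\pi$ be the factor with positive diagonal that is upper triangular in that order. Then (2) is OSCAR with long-only re-optimization. Write

$$
V(W)=a_W^\top C_{WW}^{-1}a_W,\qquad V(\emptyset)=0,\qquad d_i(W)=V(W)-V(W\setminus\{i\}). \tag{3}
$$

By triangularity, the squared scores in any prefix $W$ of $\pi$ sum to $V(W)$. Hence $z_i^2=d_i(W)$ when $W$ is the prefix ending at $i$.

### 2.2 Implications of bounded conditioning

Unmarked norms are Euclidean or spectral. Choosing $w=a_F$ in (1) gives a lower bound on $S_F$, and dropping the sign constraint gives an upper bound:

$$
\frac{\|a_F\|}{\sqrt{\lambda_{\max}}}\le S_F\le\sqrt{V(F)}\le\frac{\|a_F\|}{\sqrt{\lambda_{\min}}}. \tag{4}
$$

Thus selecting the $k$ largest entries of $a$ guarantees ratio $1/\sqrt\kappa$. Since $\lambda_{\min}\ge1/\kappa$, the greedy rule in Theorem 3.1 of Anonymous (2026) guarantees $\sqrt{1-e^{-1/\kappa}}$, which has the same order.

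An unrestricted factor chosen after seeing the signal can rotate $z$ onto any face. We therefore consider two restrictions: the factor is a Cholesky factor, or it is chosen independently of the signal.

## 3 Main Results

We treat orderings first, then fixed factors, and then randomized factors. Appendix A states the external results we use, and Appendix B contains the proofs.

### 3.1 The best asset ordering

A useful ordering must meet two requirements. Large scores must belong to assets with large signals, and the $k$ largest scores must account for the value of a good face. Placing a good face first meets the second requirement, but a later hedge with zero signal can then receive a large score. The following theorem meets both.

**Theorem 3.1 (Ordering with dominated scores).** *Let $C$ be symmetric with spectrum in $[1/\kappa,1]$, with no condition on its diagonal. For every $a\in\mathbb R^N$ and every $K\subseteq[N]$ of size $k$, there is an ordering whose Cholesky scores satisfy*

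$$
|z_i|\le\kappa|a_i|\quad\text{for all }i,\qquad \max_{|F|=k}\|z_F\|^2\ge V(K). \tag{5}
$$

Call $i$ *removable from $W$* if $i\in W$ and $d_i(W)\le\kappa^2a_i^2$. Algorithm 1 constructs the ordering by a constrained form of backward elimination. Given $K$, it takes $O(N^3)$ arithmetic operations using rank-one updates of the inverse.

**Algorithm 1** Ordering for a reference face $K$

1. Set $W\leftarrow[N]$.
2. While some asset outside $K$ is removable from $W$, delete one such asset.
3. While $W\ne\emptyset$, delete a removable asset, choosing one in $K$ whenever possible.
4. Return the reverse of the deletion order.

Taking $K$ to be an optimal face gives the first half of our main result.

**Theorem 3.2 (Exact ratio of the best ordering).** *Let $\kappa>1$ and $k\ge1$.*

*(i) For every $C\in\mathcal C_\kappa$ of size $N\ge k$ and every signal $a$, some ordering has $R(A_\pi,a)\ge1/\kappa$.*

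*(ii) For every $N\ge4k$, there are $C\in\mathcal C_\kappa$ of size $N$ and $a>0$ such that every ordering has $R(A_\pi,a)\le1/\kappa+6k/N$.*

*Consequently,*

$$
\inf_{N\ge k,\ C\in\mathcal C_\kappa,\ a}\ \max_\pi R(A_\pi,a)=\frac1\kappa. \tag{6}
$$

Even an exhaustive search over orderings therefore guarantees only the square of the ratio guaranteed by ignoring correlations.

Sampling orderings is much weaker. So is averaging squared scores over all orderings, which gives the relative-importance measure of Lindeman et al. (1980).

**Proposition 3.3 (Random and averaged orderings).** *For every $\kappa>1$, there is an integer $m$ with the following property. For every $k$ and $g\ge4k$, some $C\in\mathcal C_\kappa$ of size $N=g(m+1)$ and some signal $a$ satisfy*

$$
\Pr_\pi\{R(A_\pi,a)>0\}\le e^{-g/8} \tag{7}
$$

*for uniformly random $\pi$. Selecting the $k$ largest values of $\mathbb E_\pi z_i^2$ also gives $S_F=0$.*

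### 3.2 Factors fixed before the signal

We next allow any factor. For $N\ge2$, let $n$ be the largest power of two with $2n\le N$. Let $H$ be an orthogonal $n\times n$ Hadamard matrix with entries $\pm n^{-1/2}$. Define

$$
J=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}\oplus0_{N-2n},\qquad C_N=I-\rho J,\qquad \rho=\frac{\kappa-1}{\kappa+1}. \tag{8}
$$

The matrix $C_N$ has unit diagonal and extreme eigenvalues $1\pm\rho$, so $C_N\in\mathcal C_\kappa$.

**Theorem 3.4 (Failure of every fixed factor).** *Fix $\kappa>1$ and $k\ge1$. For all sufficiently large $N$ and every factor $A$ of $C_N$, there is a signal $a$ whose selected face satisfies $a_F=0$. In particular, $R(A,a)=0$.*

This covers every Cholesky ordering, the symmetric square root, and principal-component factors with any assignment of coordinates to assets. It holds although all pairwise correlations tend to zero and $\kappa$ may be arbitrarily close to one.

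### 3.3 Randomized factors

The signal in Theorem 3.4 depends on the factor. Randomization prevents this adaptation, but a logarithmic loss remains.

**Theorem 3.5 (Optimal order for randomized factors).** *Let $\kappa>1$, $N\ge2$, and $1\le k\le N$.*

*(i) Every $C\in\mathcal C_\kappa$ of size $N$ has a distribution on its factors, depending only on $C$, such that every signal satisfies*

$$
\mathbb E\,R(A,a)^2\ge\frac{c}{\kappa^2\log(eN/k)}, \tag{9}
$$

*where $c>0$ is an absolute constant.*

*(ii) For every distribution on factors of $C_N$, some signal satisfies*

$$
\mathbb E\,R(A,a)^2\le\frac{c_\kappa}{\log(eN/k)}, \tag{10}
$$

*where $c_\kappa$ depends only on $\kappa$.*

The main construction in (i) is a random factor for which $\mathbb EA^{-\top}$ is a positive multiple of the identity and the fluctuation is spread over all assets. Such a factor preserves the signal's support on average, although no single factor of a nondiagonal $C$ preserves all supports.

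## 4 Example

Take $N=465$ and $k=10$, the dimensions of the S&P 500 experiment in Anonymous (2026). Ten assets have signal $8.9$ and are uncorrelated with all others. The remaining 455 have signal $1$ and pairwise correlation $-0.002$. The condition number is $1.002/0.092<11$.

By (15) below, in every ordering the last ten members of the large group have absolute scores above $1/0.112>8.9$. OSCAR therefore selects none of the ten strong assets, and its ratio is

$$
R=\frac{1}{8.9\sqrt{0.982}}<0.114
$$

under all $465!$ orderings. Ranking by $a$ and residual-based greedy selection both return the optimal face. The diagonal-dominance measure of Bae et al. (2025), whose maximum is one, exceeds $0.998$ in this market.

## 5 Conclusion

For nonnegative signals, neither reordering nor a signal-independent change of factor gives transformed-coordinate selection the worst-case guarantee of ranking assets directly. These results concern the objective (1) for given inputs and do not predict out-of-sample performance. The ordering in Theorem 3.2(i) uses an optimal face, and we do not know whether ratio $1/\kappa$ can be attained by an ordering found in polynomial time. The optimal dependence on $\kappa$ in Theorem 3.5 also remains open.

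## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been independently refereed or machine-checked.

## A BACKGROUND: EXISTING RESULTS

Only Theorem 3.5 uses the results in this section. Here $\varepsilon$ has independent uniform signs, and $c_0>0$ is an absolute constant.

**Contraction and minoration** (Talagrand, 2014, Chapter 5). Suppose each $t_i$ is obtained from $b_i$ by applying one 1-Lipschitz function that fixes zero to every coordinate. Then $\mathbb E\max_i b_i^\top\varepsilon\ge\mathbb E\max_i t_i^\top\varepsilon$. If $t_1,\dots,t_q$ have pairwise distances at least $s$ and $\|t_i\|_\infty\le\eta$, then

$$
\mathbb E\max_i t_i^\top\varepsilon\ge c_0\min\{s\sqrt{\log q},\ s^2/\eta\}.
$$

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $X^{(j)}$ is obtained from $X=X(\varepsilon)$ by resampling $\varepsilon_j$, then $\operatorname{Var}X\le\sum_j\mathbb E(X-X^{(j)})_+^2$. For $X=\max_i b_i^\top\varepsilon$ with $\|b_i\|\le1$, evaluating at a maximizing index gives $\operatorname{Var}X\le2$.

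**Concentration of rotations** (Meckes, 2019, Chapter 5). Let $N\ge4$, let $U$ be Haar distributed on $SO(N)$, and let $f$ be $L$-Lipschitz in Frobenius norm. Then

$$
\mathbb E\exp\{c_0N(f(U)-\mathbb Ef(U))^2/L^2\}\le2.
$$

## B Proofs and Supplementary Analysis

### B.1 Proof of Theorem 3.1

We first compare deleting a set with deleting its members separately.

**Lemma B.1.** *If $C$ has spectrum in $[1/\kappa,1]$, then for every $T\subseteq W$ with $|T|=m\ge1$,*

$$
V(W)-V(W\setminus T)\ge\frac{m+\kappa-1}{m\kappa}\sum_{i\in T}d_i(W)\ge\frac1\kappa\sum_{i\in T}d_i(W). \tag{11}
$$

*Moreover, every nonempty $W$ has a removable asset.*

*Proof.* Put $P=C_{WW}^{-1}$ and $u=Pa_W$. Block inversion gives

$$
V(W)-V(W\setminus T)=u_T^\top(P_{TT})^{-1}u_T,\qquad d_i(W)=u_i^2/P_{ii}.
$$

Write $P_{TT}=I+G$, where $0\preceq G\preceq(\kappa-1)I$. Cauchy–Schwarz also gives $G\preceq m\operatorname{diag}(G)$. Average these two upper bounds with weights $(m-1)/(m+\kappa-1)$ and $\kappa/(m+\kappa-1)$, respectively. This yields

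$$
P_{TT}\preceq\frac{m\kappa}{m+\kappa-1}\operatorname{diag}(P_{TT}).
$$

Inverting proves (11). Finally, $P_{ii}\ge1$ implies $\sum_{i\in W}d_i(W)\le\|u\|^2\le\kappa^2\|a_W\|^2$, so some asset is removable. □

*Proof of Theorem 3.1.* By Lemma B.1, Algorithm 1 deletes every asset. An asset deleted from $W$ receives squared score $d_i(W)\le\kappa^2a_i^2$, which proves the first inequality in (5). It remains to find $k$ squared scores whose sum is at least $V(K)$.

*The initial deletions from $K$.* Step 2 ends at a set $W_0=K\cup Y$, where $Y\cap K=\emptyset$ and no member of $Y$ is removable. Lemma B.1 gives

$$
V(W_0)\ge V(K)+\kappa\|a_Y\|^2,
$$

which also holds if $Y$ is empty.

Step 3 begins with a maximal, possibly empty, sequence of deletions from $K$. It leaves a set $W_1=K_1\cup Y$ with $K_1\subseteq K$. The spectral bound gives $V(W_1)\le\kappa\|a_{K_1}\|^2+\kappa\|a_Y\|^2$. By telescoping,

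$$
\sum_{i\in K\setminus K_1}z_i^2=V(W_0)-V(W_1)\ge V(K)-\kappa\|a_{K_1}\|^2. \tag{12}
$$

*The remaining deletions.* Divide the rest of the sequence into runs. Each run consists of one asset $j\notin K$, followed by a maximal sequence of assets in $K$. Denote the latter set by $T'$. These sets partition $K_1$.

Consider a run with $T'\ne\emptyset$, and let $W$ be the set just before $j$ is deleted. Put $m=|T'|+1$. Let $E$ be the sum of the run's squared scores and $x\le E/m$ their minimum.

The priority rule implies that no member of $T'$ is removable from $W$. Also, $d_j(W)=z_j^2\ge x$. Applying (11) to $T'\cup\{j\}$ gives

$$
\kappa^2\|a_{T'}\|^2+x\le\frac{m\kappa}{m+\kappa-1}E.
$$

Therefore

$$
E-x-\kappa\|a_{T'}\|^2\ge(\kappa-1)\left(\frac{E}{m+\kappa-1}-\frac x\kappa\right)\ge0, \tag{13}
$$

because $x\le E/m$ and $m\kappa\ge m+\kappa-1$. Thus the $|T'|$ largest squared scores of the run sum to at least $\kappa\|a_{T'}\|^2$.

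Collecting these scores over all runs gives $|K_1|$ squared scores with sum at least $\kappa\|a_{K_1}\|^2$. Together with those in (12), they belong to exactly $k$ distinct assets and sum to at least $V(K)$. □

### B.2 Proof of Theorem 3.2

*Proof.* For (i), divide $C$ by its largest eigenvalue. This changes neither the selected face nor the ratio, and (4) remains valid. Apply Theorem 3.1 with an optimal face $K$. The selected face satisfies

$$
S_F\ge\|a_F\|\ge\frac{\|z_F\|}{\kappa}\ge\frac{\sqrt{V(K)}}{\kappa}\ge\frac{S_k^*}{\kappa}.
$$

For (ii), put

$$
m=N-k,\qquad r=\frac{\kappa-1}{\kappa(m-1)+1},\qquad h=1-(m-k-1)r. \tag{14}
$$

Take a group of $m$ assets with signal $1$ and pairwise correlation $-r$. Add $k$ assets with signal $1/h$, each uncorrelated with all others. The extreme eigenvalues are $1+r$ and $1-(m-1)r=(1+r)/\kappa$, so $C\in\mathcal C_\kappa$.

Any $j$ members of the group have value $V=j/(1-(j-1)r)$. In every ordering, the $j$th member to appear therefore has squared score

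$$
\frac{1+r}{(1-(j-1)r)(1-(j-2)r)}. \tag{15}
$$

For $j\ge m-k+1$, both factors in the denominator lie in $(0,h]$. These $k$ squared scores exceed $1/h^2$, the squared score of each added asset. Hence $F$ lies inside the group. Since $S_k^*\ge\sqrt k/h$,

$$
R(A_\pi,a)\le\frac{h}{\sqrt{1-(k-1)r}}.
$$

For $N\ge4k$, we have $r\le1/(m-1)\le2/N$. Thus $h=(1+r)/\kappa+kr\le1/\kappa+4k/N$, and also $h\le1$. The inequality $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$ now gives $R\le1/\kappa+6k/N$. □

### B.3 Proof of Proposition 3.3

The construction uses the classical suppressor effect: an asset with zero signal can add substantial value as a hedge (see Das & Kempe, 2008).

*Proof.* Let $\rho=(\kappa-1)/(\kappa+1)$, and choose $m$ with $\rho^2m/4>(1-\rho^2)^{-2}$. Form $g$ mutually uncorrelated blocks. Each contains $m$ uncorrelated *leaves* with signal $1$ and one *hub* with signal $0$. The hub has correlation $-\rho/\sqrt m$ with each of its leaves. The extreme eigenvalues are $1\pm\rho$.

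A set of $j$ leaves in one block has value $j$. Adding their hub gives value $f(j)=j/(1-\rho^2j/m)$. Every leaf therefore has squared score at most $\max_{[0,m]}f'=(1-\rho^2)^{-2}$. A hub preceded by $j$ of its leaves has squared score $f(j)-j\ge\rho^2j^2/m$, so it outranks every leaf if $j\ge m/2$.

This event has probability at least $1/2$, independently across blocks. By Hoeffding's inequality, it occurs in fewer than $k\le g/4$ blocks with probability at most $e^{-g/8}$. Otherwise $F$ contains only hubs and $S_F=0$.

Finally, $\mathbb Ej^2\ge m^2/4$, so every hub also outranks every leaf in mean squared score. □

### B.4 Small entries in every factor

Let $A$ be any factor of $C_N$, and put $B=\sqrt{1-\rho}\,A^{-\top}$. Then $\|B\|=1$, and $Ba$ is a positive multiple of $z$. Set

$$
\beta=\frac{1-1/\kappa}{32},\qquad \eta=N^{-1/8}.
$$

Let $b_i^\top$ be row $i$ of $B$. Obtain $t_i$ by clipping every coordinate of $b_i$ to $[-\eta,\eta]$.

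**Lemma B.2.** *If $N\ge(2\beta)^{-4}$, at least $\beta N$ indices satisfy $b_i^\top t_i\ge\beta^2$.*

*Proof.* Since $B^\top B=(1-\rho)C_N^{-1}$ and $n>N/4$,

$$
\sum_i b_i^\top Jb_i=\operatorname{tr}(JB^\top B)=n(1-1/\kappa)\ge8\beta N.
$$

Put $v_i=b_i-t_i$. Then $\|v_i\|\le1$, and $|v_{ij}|\le b_{ij}^2/\eta$ gives $\|v_i\|_1\le1/\eta$. The entries of $J$ have magnitude at most $2/\sqrt N$, and $\|J\|=1$. Therefore

$$
b_i^\top Jb_i=v_i^\top Jv_i+t_i^\top J(b_i+v_i)\le2N^{-1/4}+2\|t_i\|\le4\beta+2\|t_i\|.
$$

It follows that $\sum_i\|t_i\|\ge2\beta N$. Each term is at most one, so at least $\beta N$ terms are at least $\beta$. For these indices, $b_i^\top t_i\ge\|t_i\|^2\ge\beta^2$. □

### B.5 Proof of Theorem 3.4

*Proof.* Take $N$ large enough that Lemma B.2 applies, $\beta N\ge4k$, and $\eta<\beta^4/(512k^2)$. These conditions do not depend on $A$.

Choose $4k$ indices supplied by the lemma, and let $x=\sum_i\varepsilon_it_i$ over these indices. Fix a chosen index $i$ and all signs other than $\varepsilon_i$. At least one value of $\varepsilon_i$ gives $|(Bx)_i|\ge\beta^2$. Hence some choice of all the signs gives this inequality for at least $2k$ indices.

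Write $x=x_+-x_-$. For one of $y=x_+$ and $y=x_-$, at least $k$ indices satisfy $|(By)_i|\ge\beta^2/2$. Moreover,

$$
y\ge0,\qquad \|y\|\le4k,\qquad \|y\|_\infty\le4k\eta.
$$

Let $Z=\{i:|(By)_i|\ge\beta^2/4\}$, so that $\sqrt{|Z|}\le16k/\beta^2$. Obtain $a$ by setting the coordinates of $y$ in $Z$ to zero. Then

$$
\|Ba-By\|\le\sqrt{|Z|}\,\|y\|_\infty\le\frac{64k^2\eta}{\beta^2}<\frac{\beta^2}{8}.
$$

At least $k$ coordinates of $|Ba|$ exceed $3\beta^2/8$, whereas all coordinates outside $Z$ are below this value. Thus $a\ne0$, $F\subseteq Z$, and $a_F=0$. □

### B.6 Proof of Theorem 3.5(i)

*Proof.* Write $\ell=\log(eN/k)$ and $\|x\|_{(k)}=\max_{|F|=k}\|x_F\|$. By (4),

$$
R(A,a)^2\ge\frac{\|a_F\|^2}{\kappa\|a\|_{(k)}^2}. \tag{16}
$$

We mix two distributions with equal probability.

*A uniform face.* The first factor is $UC^{1/2}$, with $U$ Haar distributed on $O(N)$. Its score direction is uniform on the sphere. Its selected face $F'$ is therefore a uniform $k$-subset, and

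$$
\mathbb E\|a_{F'}\|^2=\frac kN\|a\|^2. \tag{17}
$$

This distribution alone suffices for $N\le3$. Assume $N\ge4$ below.

*A rotation with prescribed mean.* For diagonal $T$ with $\|T\|\le1/8$, put $D=(I-T^2)^{1/2}$ and

$$
Q_T(U)=T+DU(I+TU)^{-1}D,\qquad U\in SO(N).
$$

This is the standard linear-fractional transformation associated with the orthogonal dilation $\left(\begin{smallmatrix}T&D\\D&-T\end{smallmatrix}\right)$ of Halmos (1950). For $v=(I+TU)^{-1}Dx$, the dilation maps $(x,Uv)$ to $(Q_T(U)x,v)$. Comparing norms shows that $Q_T(U)$ is orthogonal.

Let $U$ be Haar distributed and $M(T)=\mathbb EQ_T(U)$. Invariance under conjugation by diagonal sign matrices shows that $M(T)$ is diagonal. The first two moments of $U$ give $\mathbb EU=0$ and $\mathbb E[UTU]=T/N$. The Neumann series now yields

$$
\|M(T)-T\|\le\frac{\|T\|}{N}+\frac{\|T\|^2}{1-\|T\|}\le\frac1{16}.
$$

Diagonalize $C=O\Lambda O^\top$, and put $T_0=\Lambda^{1/2}/(16\sqrt{\lambda_{\max}})$. The continuous map $T\mapsto T_0+T-M(T)$ sends the cube of diagonal matrices with $\|T\|\le1/8$ into itself. Brouwer's theorem gives a $T$ with $M(T)=T_0$.

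*An unbiased score.* The second factor is $A=OQ_T(U)\Lambda^{1/2}O^\top$. It satisfies $\mathbb EA^{-\top}=I/(16\sqrt{\lambda_{\max}})$, so

$$
16\sqrt{\lambda_{\max}}\,z=a+\xi,\qquad \mathbb E\xi=0.
$$

The identity

$$
U(I+TU)^{-1}-U'(I+TU')^{-1}=(I+UT)^{-1}(U-U')(I+TU')^{-1}
$$

shows that each $\xi_i$ is $21\sqrt\kappa\,\|a\|$-Lipschitz in $U$. Concentration gives $\mathbb Ee^{Y_i}\le2$ for $Y_i=c_0N\xi_i^2/(441\kappa\|a\|^2)$. By Jensen's inequality, the expected average of the $k$ largest $Y_i$ is at most $\log(2N/k)$. Hence, for an absolute constant $c_1$,

$$
\mathbb E\|\xi\|_{(k)}^2\le c_1\kappa\ell\,\frac kN\|a\|^2. \tag{18}
$$

The face $F$ selected by this factor maximizes $\|(a+\xi)_F\|$. Thus $\|a\|_{(k)}\le\|a_F\|+2\|\xi\|_{(k)}$. Squaring and using (17) and (18) gives

$$
\|a\|_{(k)}^2\le2\,\mathbb E\|a_F\|^2+8c_1\kappa\ell\,\mathbb E\|a_{F'}\|^2.
$$

Since $\kappa\ell\ge1$, (16) proves (9) for the equal mixture. □

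### B.7 Proof of Theorem 3.5(ii)

*Proof.* Again write $\ell=\log(eN/k)$. Since $R\le1$, we may assume that $N/k$ exceeds a constant depending on $\kappa$. We construct one finitely supported signal distribution with $\mathbb E_aR(A,a)^2=O_\kappa(1/\ell)$ for every fixed factor. Averaging over $A$ then proves the claim.

Fix $A$ and use the notation of Appendix B.4.

*Separated rows.* Since $\|B\mathbf1\|^2\le N$, Lemma B.2 supplies at least $\beta N/2$ indices with

$$
b_i^\top t_i\ge\beta^2,\qquad |(B\mathbf1)_i|\le\sqrt{2/\beta}.
$$

If two such indices satisfy $\|t_i-t_j\|\le\beta^2/2$, then $b_j^\top t_i\ge\beta^2/2$. Because $\|Bt_i\|\le1$, this holds for at most $4/\beta^4$ indices $j$ for each $i$. Greedy selection therefore gives at least $\beta^5N/8$ of these indices whose clipped rows are pairwise more than $\beta^2/2$ apart.

From them, form $4k$ disjoint groups of size $\lfloor\beta^5N/(32k)\rfloor$. For each group $G$, put $X_G=\max_{i\in G}b_i^\top\varepsilon$. Contraction and minoration give

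$$
\mathbb EX_G\ge c_0\min\left\{\frac{\beta^2}{2}\sqrt{\log|G|},\ \frac{\beta^4}{4}N^{1/8}\right\}\ge8L,\qquad L=c'_\kappa\sqrt\ell,
$$

where $c'_\kappa>0$ depends only on $\kappa$. We may assume $L\ge\sqrt{2/\beta}$.

Since $\operatorname{Var}X_G\le2$, we have $\Pr(X_G<4L)\le1/(8L^2)$. By Markov's inequality, with probability at least $1-1/(4L^2)$, at least $2k$ groups have $X_G\ge4L$. Call this event $\mathcal E$. On $\mathcal E$, at least $2k$ coordinates of $B(\mathbf1+\varepsilon)$ are at least $3L$.

*The signal.* Let $K$ be an independent uniform $k$-subset, and set

$$
a=\mathbf1+\varepsilon+L\mathbf1_K\ge0.
$$

This distribution does not depend on $A$. Since $\|B\mathbf1_K\|^2\le k$, at most $k$ coordinates of $|B\mathbf1_K|$ exceed one. On $\mathcal E$, at least $k$ coordinates of $Ba$ are therefore at least $2L$. Every selected asset then has $|(Ba)_i|\ge2L$.

*Few strong assets are selected.* Because $|B_{ii}|\le1$, an index $i\in K$ can reach this level only if

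$$
|(B(\mathbf1+\varepsilon))_i|\ge\frac L2\qquad\text{or}\qquad\Big|\sum_{j\in K\setminus\{i\}}B_{ij}\Big|\ge\frac12. \tag{19}
$$

We have $\mathbb E\sum_{i\in K}(B(\mathbf1+\varepsilon))_i^2\le2k$. The first alternative thus holds for at most $8k/L^2$ members of $K$ in expectation.

For the second, condition on $i\in K$. The inclusion probabilities $p_1$ of another index and $p_2$ of two other indices satisfy $p_2\le p_1\le k/N$. Hence

$$
\begin{aligned}
\mathbb E\sum_{i\in K}\Big(\sum_{j\in K\setminus\{i\}}B_{ij}\Big)^2
&=\frac kN\sum_i\Big[(p_1-p_2)\sum_{j\ne i}B_{ij}^2+p_2\Big(\sum_{j\ne i}B_{ij}\Big)^2\Big]\\
&\le\frac{k^2}{N^2}\Big(N+\|(B-\operatorname{diag}B)\mathbf1\|^2\Big)\le\frac{5k^2}{N}.
\end{aligned}
$$

The second alternative holds for at most $20k^2/N$ members in expectation. Including the failure probability of $\mathcal E$ gives

$$
\frac{\mathbb E|F\cap K|}{k}\le\frac1{4L^2}+\frac8{L^2}+\frac{20k}{N}=O_\kappa(1/\ell).
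$$

Finally, $\|a_F\|^2\le8k+2L^2|F\cap K|$ and $\|a_K\|^2\ge kL^2$. Equation (4) yields

$$
\mathbb E_aR(A,a)^2\le\kappa\left(\frac8{L^2}+\frac{2\,\mathbb E|F\cap K|}{k}\right)=O_\kappa(1/\ell).\qquad\square
$$
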